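# MINIMAX ROW-LEVEL PRIVATE PAGERANK ON RECIPROCAL AND NEARLY RECIPROCAL GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Row-level differential privacy protects the outgoing links of one node. A reciprocated link, however, is also recorded in a second row. We determine how much this redundancy lowers the cost of releasing PageRank. Fix the damping factor $\beta$, let $n$ be large, $\varepsilon\le256$ and $\delta\le n^{-2}$, and put $w=\log(1/\delta)/\varepsilon^2$. Consider graphs with out-degrees at least $m\le n/4$ and at most $h$ one-way links at each node. If $h\le(1-\beta)m/2$, or if $m$ is a fixed fraction of $n$, the minimax squared relative error has order $\min\{1,w(h+w)/m^2\}$. The optimal mechanism is private on all directed graphs and does not need to know $h$. For fixed $\varepsilon$ and $\delta=n^{-2}$, the known dense rate $\log n/n$ thus drops to $\log^2n/n^2$ on reciprocal graphs, and no further. The same holds for dense tournaments. On dense reciprocal graphs we also find the optimal margin for approximate top-$k$ selection, for $k\le n^{1-\Omega(1)}$ in the nonsaturated regime. It stops growing at $k\asymp w$. Finally, if $\log(1/\delta)\le\varepsilon n$, the largest pure edge-level budget that row-private mechanisms can always reproduce on reciprocal graphs has order $1/w$.

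## 1 INTRODUCTION

PageRank scores the nodes of a directed graph by the long-run behavior of a random walk with restarts (Page et al., 1999). When nodes are people, each row of the adjacency matrix lists one person's choices. Anonymous (2026) studies the release of PageRank under differential privacy (DP) for the replacement of a whole row. On graphs with minimum out-degree proportional to $n$, with $\delta=n^{-2}$ and bounded $\varepsilon$, that paper proves that the minimax squared relative error has order $\min\{1,\log n/(n\varepsilon^2)\}$. Its Gaussian mechanism adds the same amount of noise to every such graph.

**Links recorded twice.** In the hard instances for that theorem, each secret bit determines a one-way link and appears in a single row. Many ranking problems look different. A mutual friendship appears in the rows of both friends, and the result of a match in a tournament can be read from the row of either player. No two graphs of such a class differ in exactly one row, so the known lower bound does not apply to them. Yet a mechanism must remain private on every directed graph. We ask how accurate it can be when most or all links are recorded twice.

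**Clipping a row toward its column.** Replacing a row of a reciprocal graph makes that row disagree with its column. Our mechanism limits the amount by which a row may disagree, and it chooses the limit privately. Write $w=\log(1/\delta)/\varepsilon^2$. If each node has at most $h$ one-way links, the resulting error in each score equals the contribution of about $\sqrt{w(h+w)}$ links. The earlier mechanism loses about $\sqrt{wn}$ links. Even at $h=0$ an error of $w$ links remains, quadratic in $1/\varepsilon$. Our main lower bound shows that this error is necessary.

### 1.1 Our Contributions

Throughout, $\beta$ is fixed, $n$ is large, $\varepsilon\le256$ and $\delta\le n^{-2}$.

First, we give a globally row-private mechanism that adapts to the number of one-way links (Theorems 1 and 2).

Second, we prove a matching lower bound (Theorem 3). For out-degrees at least $m\le n/4$, the minimax squared relative error has order
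$$\min\left\{1,\ \frac{h\log(1/\delta)}{\varepsilon^2m^2}+\frac{\log^2(1/\delta)}{\varepsilon^4m^2}\right\},$$
provided that $h\le(1-\beta)m/2$ or that $m$ is a fixed fraction of $n$. The dense rate of Anonymous (2026) is the endpoint $h=n$. That paper leaves sparse minimax rates open, and the formula settles them for nearly reciprocal graphs.

Third, we determine the optimal margin for approximate top-$k$ selection on dense reciprocal graphs, for $k\le n^{1-\Omega(1)}$ and as long as that margin is $O(1/n)$ (Theorem 4 and Corollary 3). Gumbel selection is optimal up to $k\asymp w$. Beyond that point the optimal margin does not grow.

Lastly, we compare the privacy notions themselves (Theorem 5). Suppose $\log(1/\delta)\le\varepsilon n$. On reciprocal graphs, row-private mechanisms can reproduce every pure edge-private mechanism with budget of order $\varepsilon^2/\log(1/\delta)$, and this order is optimal.

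### 1.2 Related works

Anonymous (2026) is the closest work. We use its privacy model, its loss, its degree floor, a variant of its mass cap, and its use of anchor nodes and paired targets in hard instances. Edge-private PageRank is studied by Epasto et al. (2022) and Wei et al. (2024), who also cap flows. Protection of a node's outgoing links goes back to the out-link privacy of Task & Clifton (2012).

It is well known that correlated records weaken the meaning of DP (Kifer & Machanavajjhala, 2011). Imola et al. (2022) use the two reports of each edge to resist poisoning in the local model. We know of no earlier minimax rates that quantify this redundancy under row-level DP.

Our upper bounds follow the projection approach to node privacy (Blocki et al., 2013; Kasiviswanathan et al., 2013) and propose-test-release (Dwork & Lei, 2009). Sealfon & Ullman (2019) downweight nodes of atypical degree using an index like our $\tau$. Jain et al. (2024) reduce node privacy to edge privacy on bounded-degree graphs by testing that few nodes have large degree. The positive half of Theorem 5 is the analogue of their reduction, with disagreements in place of degrees.

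Our lower bounds use fingerprinting (Bun et al., 2014), repeated rows to capture $\log(1/\delta)$ (Steinke & Ullman, 2016), and the beta priors with which Steinke & Ullman (2017) prove a $\sqrt k\log n$ bound for selection. Lemma 4 is a version of the bit-guessing bound in Steinke et al. (2023). The new step is to apply privacy to the two copies of a secret in different ways: group privacy erases one copy, and ordinary privacy then protects each bit of the other.

## 2 PROBLEM SETUP

**Row-level privacy.** Inputs are loop-free directed graphs $A\in\{0,1\}^{n\times n}$ with out-degrees $d_i$. Write $A\sim A'$ if they differ in at most one row. A mechanism $M$ is $(\varepsilon,\delta)$-row-DP if
$$\Pr[M(A)\in S]\le e^\varepsilon\Pr[M(A')\in S]+\delta$$
for all $A\sim A'$ and all events $S$. Privacy is always required on the full input domain.

**PageRank.** Put $\alpha=1-\beta\in(0,1)$. For a graph with positive out-degrees, $\pi=\pi(A)$ is the probability vector satisfying
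$$\pi_j=\frac\alpha n+\beta\sum_iA_{ij}\frac{\pi_i}{d_i}.\tag{1}$$
If all out-degrees are at least $m$, then $\alpha/n\le\pi_j\le1/m$.

**One-way links.** Let $h_i(A)=|\{j:A_{ij}\ne A_{ji}\}|$. For integers $1\le m\le n/4$ and $0\le h\le n$, define
$$\mathcal G(m,h)=\{A:\ d_i\ge m\text{ and }h_i\le h\text{ for all }i\}.$$
A graph is *reciprocal* if every $h_i$ is zero. We study two regimes, each with its own flow cap $\lambda$:

- **(S)** $m$ is arbitrary, $h\le\alpha m/2$, and $\lambda=2/(nm)$.
- **(D)** $m=\lfloor\rho n\rfloor$ for a fixed $0<\rho\le1/4$, $h$ is arbitrary, and $\lambda=1/m^2$.

**Risk and conventions.** The minimax risk of a class $\mathcal G$ is
$$\mathcal R(\mathcal G)=\inf_M\sup_{A\in\mathcal G}\mathbb E\frac{\|M(A)-\pi(A)\|_2^2}{\|\pi(A)\|_2^2},$$
where $M$ ranges over $(\varepsilon,\delta)$-row-DP mechanisms. All results assume that $n$ is sufficiently large and that
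$$0<\varepsilon\le256,\qquad0<\delta\le n^{-2},\qquad L=\log(1/\delta),\qquad w=L/\varepsilon^2.$$
The threshold for $n$ and the constants in $\lesssim$ and $\asymp$ depend only on $\beta$, on $\rho$ in regime (D), and on $\nu$ in Section 4. The bound 256 is chosen to match Anonymous (2026). For a matrix $\Delta$, we write $\Delta_i$ for its $i$th row and $\|\Delta\|_1=\sum_{ij}|\Delta_{ij}|$.

## 3 PRIVATE PAGERANK: FULL VECTOR

Section 3.1 constructs the mechanism, Section 3.2 bounds its error, and Section 3.3 shows that the bound is optimal.

### 3.1 DP mechanism with disagreement clipping

For $K>0$, let $s(A,K)=|\{i:h_i(A)>K\}|$. Define $B_K(A)\in[0,1]^{n\times n}$ by
$$B_K(A)_{ij}=\theta_iA_{ij}+(1-\theta_i)A_{ji},\qquad\theta_i=\frac K{\max\{K,h_i\}}.\tag{2}$$
This changes only $s(A,K)$ rows.

**Lemma 1 (Stability of clipping).** *Let $A,A'$ differ only in row $i$, and put $\Delta=B_K(A)-B_K(A')$. Then*
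$$\|\Delta_i\|_1\le2K,\qquad\sum_{j\ne i}\|\Delta_j\|_1\le s(A,K)+s(A',K).$$

For $B\in[0,1]^{n\times n}$, put $D_i=\max\{m,\sum_jB_{ij}\}$. Let $\hat\pi(B)$ be the nonnegative solution of
$$z_j=\frac\alpha n+\beta\sum_iB_{ij}\min\{z_i/D_i,\lambda\}.\tag{3}$$

**Lemma 2 (Perturbation).** *The solution of (3) exists and is unique. For $B,B'\in[0,1]^{n\times n}$ and $\Delta=B-B'$,*
$$\hat\pi(B)-\hat\pi(B')=\beta\Delta^\top x+y,$$
*where $x\in[0,\lambda]^n$, $\|y\|_1\le2\lambda\|\Delta\|_1/\alpha$ and $\|y\|_\infty\le2\lambda\|\Delta\|_1/(\alpha m)$.*

A row replacement therefore has two effects. The replaced row moves the query by about $\lambda\sqrt K$ in $\ell_2$, which requires noise of scale $\lambda\sqrt{KL}/\varepsilon$. The other clipped rows move it by about $\lambda s(A,K)$ in $\ell_1$, which requires scale $\lambda s(A,K)/\varepsilon$. We balance the two through the index
$$\tau(A)=\min\{t\in\mathbb Z:\ t\ge L,\ s(A,t^2/L)\le t\}.$$
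We privatize it with truncated Laplace noise (Geng et al., 2020). Let $Z$ have density proportional to $e^{-\varepsilon|z-z_0|/3}$ on $[0,2z_0]$, where $z_0=1+3(L+1)/\varepsilon$.

**Algorithm 1** Disagreement-clipped PageRank

**Require:** graph $A$; public $m,\lambda,\beta,\varepsilon,\delta$

1. Set $\hat\tau=\tau(A)+Z$ and $K=\hat\tau^2/L$.
2. Compute $\hat\pi(B_K(A))$ from (2) and (3).
3. Set $b=\dfrac{200\lambda\hat\tau}{\alpha\varepsilon}\left(1+\sqrt{K/m}\right)$.
4. Output $\tilde\pi=\hat\pi(B_K(A))+b\zeta$, where the $\zeta_j$ are independent standard Laplace variables.

**Theorem 1 (Privacy).** *For every public $m\ge1$ and $\lambda>0$, Algorithm 1 is $(\varepsilon,\delta)$-row-DP.*

### 3.2 Utility analysis

**Theorem 2 (Utility).** *In regime (S) or (D), suppose $w\le m$. On every $A\in\mathcal G(m,h)$, Algorithm 1 satisfies*
$$|\tilde\pi_j-\pi_j|\lesssim\frac{\sqrt{w(h+w)}}{nm}(1+|\zeta_j|)\qquad\text{for all }j.\tag{4}$$
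*Its expected squared relative error is $O(w(h+w)/m^2)$.*

The algorithm does not take $h$ as input. In regime (D), a single mechanism attains this bound for every $0\le h\le n$.

### 3.3 Lower bounds and matching

**Theorem 3 (Minimax rate).** *In regime (S) or (D),*
$$\mathcal R(\mathcal G(m,h))\asymp\min\left\{1,\frac{w(h+w)}{m^2}\right\}.\tag{5}$$

Consistent estimation on reciprocal graphs is thus possible exactly when $m/w\to\infty$. Within these regimes, allowing up to $w$ one-way links per node costs only a constant factor. Letting $\delta\to0$ shows that pure row-DP has risk of order one, even on dense reciprocal graphs.

**Corollary 1 (Tournaments).** *For fixed $0<\rho\le1/4$, the class of tournaments with out-degrees at least $\lfloor\rho n\rfloor$ has minimax risk of order $\min\{1,w^2/n^2\}$.*

Our lower bounds for PageRank all come from one inequality. An *encoding* maps $X\in\{0,1\}^{T\times N}$ to a graph $A(X)$. It has disjoint groups $R_1,\dots,R_T$ of $r$ nodes each and distinct targets $v_1,\dots,v_N$ outside the groups. Flipping $X_{tj}$ may alter only the rows in $R_t\cup\{v_j\}$. The encoding is *one-sided* if the flip alters only rows in $R_t$.

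**Lemma 3 (Fingerprinting with two copies).** *Consider an encoding with $r\varepsilon\le L/4$. Let $\eta>0$, with $\eta\ge\varepsilon$ unless the encoding is one-sided, and put $a=T(e^{3\eta}-1)$. Draw independent $p_j\sim\mathrm{Beta}(1,a)$ and then independent $X_{tj}\sim\mathrm{Bernoulli}(p_j)$. Write $S_j=\sum_tX_{tj}$. If an $(\varepsilon,\delta)$-row-DP mechanism maps $A(X)$ to $f\in\{0,1\}^N$ with at most $k$ ones, then*
$$(1-e^{-\eta})\,\mathbb E\sum_jf_jS_j\le\mathbb E\sum_jf_j+T\left(\frac{r\varepsilon+1}\eta+\frac k{\sqrt n}\right).\tag{6}$$
*Moreover, $\Pr[S_j\ge T/2]\ge4^{-a}/2$.*

The proof explains where $w$ comes from. Group privacy permits erasing $r\asymp L/\varepsilon$ rows. After a group is erased, the $r$ links between it and a target form a single bit, held only by that target. A private mechanism cannot count such bits much more precisely than $1/\varepsilon$. The error is therefore about $r/\varepsilon\asymp w$ links.

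## 4 PRIVATE PAGERANK: TOP k

Let $\pi_{(k)}$ be the $k$th largest score. A set of $k$ nodes has *margin $g$* if each member has score at least $\pi_{(k)}-g$. Equivalently, the set lies inside the true top $k'$ for every $k'$ with $\pi_{(k)}-\pi_{(k'+1)}>g$. This is the guarantee in Corollary 2 of Anonymous (2026), whose optimality is left open there. It is stronger than exact recovery under a promised boundary gap $g$, and our lower bound concerns the margin only.

### 4.1 Utility analysis

**Corollary 2 (One ranking for all $k$).** *Let $A\in\mathcal G(m,0)$ with $w\le m$, and sort the output of Algorithm 1 with $\lambda=2/(nm)$. With probability at least $1-1/n$, the first $k$ nodes have margin $O(w\log n/(nm))$ for all $k$ simultaneously.*

### 4.2 Lower bounds and matching

Put $\Psi=\min\{k/\varepsilon,\ \sqrt{kw},\ w\}$.

**Theorem 4 (Necessary margin).** *Fix $\nu\in(0,1)$ and $0<\rho\le1/4$. Let $m=\lfloor\rho n\rfloor$, $1\le k\le n^{1-\nu}$ and $\Psi\log n\le n$. For a constant $c>0$, every $(\varepsilon,\delta)$-row-DP mechanism selecting $k$ nodes fails to achieve margin $c\Psi\log n/n^2$, with probability at least $2/3$, on some graph in $\mathcal G(m,0)$.*

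**Corollary 3 (Matching for growing $k$).** *Under the same conditions, some $(\varepsilon,\delta)$-row-DP mechanism achieves margin $O(\Psi\log n/n^2)$ with probability at least $1-1/n$ on every graph in $\mathcal G(m,0)$.*

The Gumbel mechanism of Anonymous (2026) attains the first two terms of $\Psi$. For $k\ge w$, sorting the output of Algorithm 1 improves that guarantee by a factor of order $\sqrt{k/w}$.

## 5 ROW-LEVEL AND EDGE-LEVEL PRIVACY

A mechanism is $\varepsilon'$-*edge-DP* if it is $(\varepsilon',0)$-DP for changes of one entry of $A$. Call $\varepsilon'$ *reproducible at level $h$* if every such mechanism agrees in distribution with some $(\varepsilon,\delta)$-row-DP mechanism on all graphs with $\max_ih_i\le h$.

**Theorem 5 (Reproducible edge budgets).** *If $L\le\varepsilon n$ and $0\le h\le n$, the supremum of the budgets reproducible at level $h$ has order*
$$\frac\varepsilon{h+L/\varepsilon}.$$

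For example, fix a public partition of the nodes. The table of the numbers of links from each node into each part has $\ell_1$ sensitivity one under edge changes. On reciprocal graphs, a row-private mechanism can therefore publish this whole table with Laplace noise of scale $O(w)$. When degrees are much larger than $w$, row-level DP by itself does not conceal a node's linking profile on these graphs.

## 6 CONCLUSION AND DISCUSSION

In regimes (S) and (D), the number of one-way links per node determines the cost of row-private PageRank, down to a floor of order $\min\{1,w^2/m^2\}$. On dense reciprocal graphs and dense tournaments with $w\le n$, the worst-case dense rate improves by a factor of order exactly $n/w$.

The results are asymptotic. The constants are not optimized, and those in the lower bounds deteriorate very quickly with the upper limit on $\varepsilon$. If $h$ is a constant fraction of $n$, formula (5) gives no improvement in order. We do not treat sparse graphs with $h>\alpha m/2$, or optimal top-$k$ margins for $h>0$.

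## A PROOFS

We use group privacy in the following form, obtained by iterating the definition. If $A,A'$ differ in at most $r$ rows, then
$$\Pr[M(A)\in S]\le e^{r\varepsilon}\big(\Pr[M(A')\in S]+r\delta\big).\tag{7}$$

### A.1 Proof of Lemma 1

Let $u_j$ be row $j$ of $A$ minus column $j$ of $A$, so that $\|u_j\|_1=h_j$. Row $i$ of $B_K(A)$ equals column $i$ of $A$ plus $\theta_iu_i$. That column is the same in $A$ and $A'$, and $\|\theta_iu_i\|_1\le K$. Hence $\|\Delta_i\|_1\le2K$.

For $j\ne i$, row $j$ of $B_K(A)$ is $A_j-(1-\theta_j)u_j$, and $A_j=A'_j$. If $u_j=u'_j$, then $\Delta_j=0$. Otherwise the two vectors differ only in coordinate $i$, where one is zero and the other is $\pm1$. Say $h'_j=h_j+1$. Then $(1-\theta'_j)u'_j$ dominates $(1-\theta_j)u_j$ coordinatewise in absolute value, with no opposing signs. Their distance is the difference of their norms:
$$\|\Delta_j\|_1=(h_j+1-K)_+-(h_j-K)_+.$$
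This is at most one, and it vanishes unless $h'_j>K$. The case $h_j=h'_j+1$ is symmetric. Summing over $j$ completes the proof. ∎

### A.2 Proof of Lemma 2

Since $\sum_jB_{ij}\le D_i$, the right side of (3) is a $\beta$-contraction of the nonnegative orthant in $\ell_1$. This gives existence and uniqueness.

Let $z,z'$ be the two solutions. Put $x_i=\min\{z_i/D_i,\lambda\}$ and $x'_i=\min\{z'_i/D'_i,\lambda\}$. Subtraction gives
$$z-z'=\beta\Delta^\top x+y,\qquad y=\beta B'^\top(x-x').$$
With $V=\sum_iD'_i|x_i-x'_i|$, we have $\|y\|_1\le\beta V$ and $\|y\|_\infty\le\beta V/m$.

To bound $V$, set $\bar x_i=\min\{z_i/D'_i,\lambda\}$. Then $D'_i|\bar x_i-x'_i|\le|z_i-z'_i|$. The smaller of $x_i,\bar x_i$ is at least $\min\{D_i,D'_i\}/\max\{D_i,D'_i\}$ times the larger, so
$$D'_i|x_i-\bar x_i|\le\lambda|D_i-D'_i|\le\lambda\|\Delta_i\|_1.$$
Consequently
$$V\le\|z-z'\|_1+\lambda\|\Delta\|_1\le\beta V+2\lambda\|\Delta\|_1,$$
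which gives $V\le2\lambda\|\Delta\|_1/\alpha$. ∎

### A.3 Proof of Theorem 1

Let $A,A'$ differ in row $i$.

**The index.** Every $h_j$ with $j\ne i$ changes by at most one. Thus, for all $K\ge0$,
$$s(A',K+1)\le s(A,K)+1.\tag{8}$$
Since $(t+1)^2/L\ge t^2/L+1$ for $t\ge L$, it follows that $|\tau(A)-\tau(A')|\le1$.

Let $I$ be the intersection of the supports of $\hat\tau$ under $A$ and $A'$. On $I$, the two densities are within a factor $e^{\varepsilon/3}$. The density of $Z$ on $[0,1]$ is $e^{-(L+1)}$ times its translate on $[z_0-1,z_0]$, so $\Pr[Z\le1]\le\delta/2$. By symmetry of $Z$, we get $\Pr[\hat\tau\notin I]\le\delta/2$ under either input.

**The query.** Fix $\hat\tau\in I$. Then $K$ and $b$ are the same for both inputs. Since $\hat\tau\ge\max\{\tau(A),\tau(A')\}\ge L$, both $s(A,K)$ and $s(A',K)$ are at most $\hat\tau\le K$. Lemma 1 gives $\|\Delta\|_1\le4K$. It also gives $\|\Delta_i\|_2\le\sqrt{2K}$, because the entries of $\Delta$ lie in $[-1,1]$.

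By Lemma 2, the difference of the two queries is $v+v'$, where
$$v=\beta x_i\Delta_i^\top+y,\qquad v'=\beta\sum_{j\ne i}x_j\Delta_j^\top.$$
Using $\|y\|_2^2\le\|y\|_1\|y\|_\infty$, we obtain
$$\|v\|_2\le\frac{8\lambda\sqrt K}\alpha\left(1+\sqrt{K/m}\right)=\frac{b\varepsilon}{25\sqrt L},\qquad\|v'\|_1\le2\lambda\hat\tau\le\frac{b\varepsilon}3.$$

**The noise.** A shift by $v'$ changes the Laplace density by a factor at most $e^{\varepsilon/3}$. For a shift by $v$, the log likelihood ratio is a sum of independent variables $\xi_j$ with $|\xi_j|\le|v_j|/b$ and $\mathbb Ee^{-\xi_j}=1$. Hoeffding's lemma gives $\mathbb E\xi_j\le v_j^2/(2b^2)$. By Hoeffding's inequality, except with probability $e^{-2L}\le\delta/2$,
$$\sum_j\xi_j\le\frac{\|v\|_2^2}{2b^2}+\frac{2\sqrt L\|v\|_2}b\le\frac{\varepsilon^2}{1250L}+\frac{2\varepsilon}{25}\le\frac\varepsilon3.$$
Apply the shift by $v$ and then the shift by $v'$. For each $\hat\tau\in I$, the conditional outputs satisfy the privacy inequality with parameters $(2\varepsilon/3,\delta/2)$. Integrating over $I$ and adding $\Pr[\hat\tau\notin I]$ proves the theorem. ∎

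### A.4 Proof of Theorem 2

We first show that $\pi_i/d_i\le\lambda$ for all $i$. In regime (D), this follows from $\pi_i\le1/m$. In regime (S), let $j$ maximize $x_j=\pi_j/d_j$. Its in-degree is at most $d_j+h$, so (1) gives
$$d_jx_j\le\alpha/n+\beta(d_j+h)x_j.$$
Since $\alpha d_j-\beta h\ge\alpha m/2$, we get $x_j\le2/(nm)$. In both regimes, therefore, $\hat\pi(A)=\pi$.

The definition of the index gives $\tau(A)\le\max\{L,\sqrt{hL}\}+1$. Also $h\lesssim m$ in both regimes. Hence, with probability one,
$$\hat\tau\lesssim\sqrt{hL}+L/\varepsilon\lesssim\varepsilon\sqrt{w(h+w)},\qquad K\lesssim h+w\lesssim m.$$
It follows that $b\lesssim\lambda\sqrt{w(h+w)}$.

The matrix $B_K(A)-A$ has at most $\hat\tau$ nonzero rows. Each has entries in $[-1,1]$ and $\ell_1$ norm at most $h$. Lemma 2 yields
$$\|\hat\pi(B_K(A))-\pi\|_\infty\le\lambda\hat\tau\left(1+\frac{2h}{\alpha m}\right)\lesssim\lambda\sqrt{w(h+w)}.$$
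Since $\lambda\asymp1/(nm)$, this proves (4). Squaring, summing and using $\|\pi\|_2^2\ge1/n$ gives the risk bound. ∎

### A.5 Proof of Lemma 3

We first bound the ability of a private algorithm to locate ones among independent bits.

**Lemma 4.** *Let $Y_j\sim\mathrm{Bernoulli}(p_j)$, $j\le N$, be independent. Let $f\in\{0,1\}^N$ be computed from $Y$ by an algorithm that is $(\eta,\delta)$-DP for changes of one bit. For every $x\ge0$,*
$$\Pr\Big[\sum_jf_j(Y_j-e^{2\eta}p_j)\ge x\Big]\le e^{-\eta x}+N\delta.$$

*Proof.* Define
$$G_j=\exp\Big(\eta\sum_{l\le j}f_l(Y_l-e^{2\eta}p_l)-\eta x\Big),\qquad\Phi_j=\mathbb E\min\{1,G_j\}.$$
The probability in question is at most $\Phi_N$, and $\Phi_0=e^{-\eta x}$. It suffices to prove $\Phi_j\le\Phi_{j-1}+\delta$.

Condition on all bits except $Y_j$, so that $G_{j-1}$ is a function of $f$. Let $P_0,P_1$ be the mass functions of $f$ given $Y_j=0,1$, and put $P_1^*=\min\{P_1,e^\eta P_0\}$. Privacy gives $\sum_f(P_1-P_1^*)\le\delta$. Set
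$$Q=p_jP_1^*+(1-p_j)P_0,\qquad q=p_jP_1^*/Q\quad\text{where }Q>0.$$
Since $Q\ge e^{-\eta}P_1^*$, we have $q\le e^\eta p_j$. For fixed $f$ and $Y'\sim\mathrm{Bernoulli}(q(f))$, the inequality $e^\eta-1\le\eta e^\eta$ gives
$$\mathbb E\,e^{\eta f_j(Y'-e^{2\eta}p_j)}\le\exp\big(f_j[q(e^\eta-1)-\eta e^{2\eta}p_j]\big)\le1.$$
Replacing $P_1$ by $P_1^*$ costs at most $\delta$. By concavity of $\min\{1,\cdot\}$, the conditional expectation of $\min\{1,G_j\}$ is then at most
$$\delta+\sum_fQ(f)\min\{1,G_{j-1}(f)\}.$$
Since $Q$ is at most the conditional mass function of $f$, averaging proves the claim. ∎

We now prove Lemma 3. Fix $t$, and condition on $p$ and on all rows of $X$ except row $t$. Put
$$W_t=\sum_jf_j(X_{tj}-e^{2\eta}p_j).$$
Let $A^\circ(X)$ be $A(X)$ with the rows in $R_t$ set to zero. Flipping $X_{tj}$ changes at most one row of $A^\circ(X)$, and none if the encoding is one-sided. Lemma 4 therefore applies to the mechanism run on $A^\circ(X)$.

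For each value of $X$, inequality (7) compares this run with the run on $A(X)$. In the latter run,
$$\Pr[W_t\ge x]\le e^{r\varepsilon}\big(e^{-\eta x}+(N+r)\delta\big)\le e^{r\varepsilon-\eta x}+n^{-1/2}.$$
Here we used $N+r\le n$ and $e^{r\varepsilon}\delta\le\delta^{3/4}\le n^{-3/2}$. Since $W_t\le k$,
$$\mathbb EW_t\le\int_0^\infty\min\{1,e^{r\varepsilon-\eta x}\}\,dx+\frac k{\sqrt n}=\frac{r\varepsilon+1}\eta+\frac k{\sqrt n}.$$

Remove the conditioning. Given $X$, the output $f$ is independent of $p$, and beta conjugacy gives
$$\mathbb E[p_j\mid X]=\frac{S_j+1}{T+a+1}\le\frac{e^{-3\eta}(S_j+1)}T.$$
Therefore
$$\sum_t\mathbb EW_t\ge\mathbb E\sum_jf_jS_j-e^{-\eta}\,\mathbb E\sum_jf_j(S_j+1),$$
which proves (6).

Finally, $\Pr[p_j\ge3/4]=4^{-a}$. On this event, Markov's inequality for $T-S_j$ shows that $S_j\ge T/2$ with conditional probability at least $1/2$. ∎

### A.6 Proof of Theorem 3

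Theorem 2 gives the upper bound when $w\le m$. Otherwise the right side of (5) equals one, and the constant output $\mathbf1/n$ has squared relative error at most one. We prove the lower bound in three steps.

**Step 1: many columns are misclassified.** Let $0<\eta\le\varepsilon$, with equality unless the encoding is one-sided. Put
$$\gamma=\frac\alpha{256},\qquad\chi=1-e^{-\eta},\qquad T=\left\lceil\frac2{\gamma\chi}\right\rceil,\qquad r=\left\lfloor\frac L{4\varepsilon}\right\rfloor.$$
Suppose $N\ge C_0L/\eta^2$, where $C_0\ge1$ is a constant chosen below.

Since $\eta/257\le\chi\le\eta$, we have $T\asymp1/\eta$. Hence $a=T(e^{3\eta}-1)$ is at most a constant $a_0$ depending only on $\beta$. For large $n$ we have $r\asymp L/\varepsilon$. For large $C_0$, it follows that
$$\frac L{\varepsilon\eta}\asymp Tr\le N.\tag{9}$$

Call column $j$ *misclassified* if $f_j=0$ and $S_j\ge T/2$, or if $f_j=1$ and $S_j\le\gamma T$. Let $\psi$ be the expected fraction of misclassified columns, and put $\phi=\mathbb E\sum_jf_j/N$. Then
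$$\phi\ge4^{-a_0}/2-\psi,\qquad\mathbb E\sum_jf_jS_j\ge\gamma TN(\phi-\psi).$$
Apply (6) with $k=N$ and divide by $\gamma\chi TN$. Using $r\varepsilon+1\le L$ and $n\ge N$, we find
$$\phi-\psi\le\frac\phi2+\frac{257}\gamma\left(\frac L{\eta^2N}+\frac1{\eta\sqrt n}\right)\le\frac\phi2+\frac{514}{\gamma\sqrt{C_0}}.$$
Choose $C_0$ so that the last term is at most $4^{-a_0}/8$. Then $\psi\ge4^{-a_0}/8-\psi/2$, so
$$\psi\ge4^{-a_0}/12.\tag{10}$$

**Step 2: the hard graphs.** Suppose also that $N\le m$. Partition the nodes into blocks with sizes in $[4m,8m)$. In each block, choose $\lfloor m/N\rfloor$ disjoint *cells*. A cell consists of $N$ pairs $(v_j,v'_j)$ and groups $R_1,\dots,R_T$ of size $r$. By (9), it has at most $3N$ nodes.

At least $m$ nodes remain in each block. Call them anchors, and join each anchor in both directions to every other node of its block.

Give each cell an independent matrix $X$, drawn as in Lemma 3. If $X_{tj}=1$, add links from all of $R_t$ to $v_j$. In the *reciprocal version*, also add the reverse links. In the *one-way version*, do not. With the other cells fixed, each cell is an encoding, which is one-sided in the one-way version. The graphs belong to $\mathcal G(m,0)$ and $\mathcal G(m,N)$, respectively.

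There are no links between blocks, so each block has PageRank mass below $8m/n$. All out-degrees lie in $[m,8m)$. Equation (1) gives $\pi_u\le8/n$, and hence
$$\|\pi\|_2^2\le\frac8n,\qquad\frac\alpha{8nm}\le\frac{\pi_u}{d_u}\le\frac8{nm}.\tag{11}$$
The anchors contribute equally to the two members of a pair, so
$$\pi_{v_j}-\pi_{v'_j}=\beta\sum_tX_{tj}\sum_{u\in R_t}\frac{\pi_u}{d_u}.\tag{12}$$
Put $\Gamma=\alpha\beta Tr/(64nm)$. This difference is at least $4\Gamma$ if $S_j\ge T/2$, and at most $2\Gamma$ if $S_j\le\gamma T$.

Given a private estimate $M$ of $\pi$, set $f_j=1$ exactly when $M_{v_j}-M_{v'_j}\ge3\Gamma$. A misclassified column forces squared error at least $\Gamma^2/2$ on its pair. There are at least $(n/8m)(m/2)=n/16$ pairs. By (9)–(11), the average squared relative error over these graphs is at least a constant times
$$n^2\Gamma^2\asymp\frac{L^2}{\varepsilon^2\eta^2m^2}.\tag{13}$$

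**Step 3: parameters.** First suppose $C_0w\le m$. Use the reciprocal version with $\eta=\varepsilon$ and $N=\lceil C_0w\rceil$. Then (13) has order $w^2/m^2$, which suffices if $h<C_0w$.

If $h\ge C_0w$, use the one-way version with $N=\min\{h,m\}$ and $\eta=\sqrt{C_0L/N}\le\varepsilon$. Now (13) has order $wN/m^2$. This suffices because $N\asymp h$ in both regimes.

Finally, suppose $C_0w>m$. Increasing $\varepsilon$ or $\delta$ can only lower the risk. At $(\varepsilon,\delta)=(256,n^{-2})$, we have $C_0w\le\lfloor n/4\rfloor$ for large $n$. By continuity, we may therefore assume $m\le C_0w\le\lfloor n/4\rfloor$. Put $m'=\lceil C_0w\rceil$. The reciprocal bound for $\mathcal G(m',0)\subseteq\mathcal G(m,h)$ has order $w^2/m'^2\asymp1$. ∎

### A.7 Proof of Corollary 1

For the upper bound, replace $A_{ji}$ by $1-A_{ji}$ for $j\ne i$ in the definition of $h_i$ and in (2). Tournaments then have $h_i=0$. The proofs of Lemma 1, Theorem 1 and Theorem 2 in regime (D) apply with each column replaced by its complement off the diagonal. When $w>\lfloor\rho n\rfloor$, use the constant output.

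For the lower bound, take $\eta=\varepsilon$ and $N=\lceil C_0w\rceil$ in Step 1 of Appendix A.6. If $N>n/24$, first relax the privacy parameters until $C_0w=\lfloor n/24\rfloor$.

Start with a nearly regular tournament on $\lfloor n/2\rfloor$ vertices. Replace each vertex by a pair of twins, and orient the link inside each pair arbitrarily. If a node is left over, let it point to all others. Every out-degree is at least $n/2-3$.

Choose $\lfloor n/(24N)\rfloor$ disjoint cells whose pairs $(v_j,v'_j)$ are twins. They contain at least $n/48$ such pairs and at most $n/8$ nodes. Within each cell, direct all links between $v'_j$ and the groups away from $v'_j$. Direct the links between $R_t$ and $v_j$ toward $v_j$ exactly when $X_{tj}=1$. Each cell is an encoding, and all out-degrees remain at least $n/4$.

The bounds (11) now hold with $n/4$ in place of $m$, and we define $\Gamma$ accordingly. Identity (12) holds up to the contribution of the link between the twins, which is at most $16/n^2$. This is below $\Gamma/2$ for large $n$, because $Tr\asymp w\gtrsim\log n$. A misclassified column thus forces squared error at least $\Gamma^2/8$ on its pair. Inequality (10) gives risk $\Omega(w^2/n^2)$, which is a constant if the parameters were relaxed. ∎

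### A.8 Proof of Theorem 4

**Parameters.** Put $C_1=2\cdot10^4/\alpha$ and
$$\ell=\min\{256k,L/4\},\qquad r=\lfloor\ell/\varepsilon\rfloor,\qquad\eta=\max\{\varepsilon,C_1\sqrt{\ell/k}\},\qquad T=\left\lceil\frac{c_1\log n}\eta\right\rceil.$$
For large $n$, we have $\ell\ge256\ge\varepsilon$. Also $\eta\le16C_1$, and
$$\frac r\eta\asymp\frac1\varepsilon\min\{\ell/\varepsilon,\sqrt{k\ell}\}\asymp\Psi.$$
Since $\eta$ is bounded, $a=T(e^{3\eta}-1)\lesssim c_1\log n$ and $Tr\asymp c_1\Psi\log n$ for large $n$. Choose the constant $c_1>0$ so small that
$$4^{-a}\ge n^{-\nu/2},\qquad Tr\le\alpha n/64.$$

**The graph.** Let $U$ consist of $N=\lceil n/4\rceil$ targets, and let $R=R_1\cup\dots\cup R_T$. Split the remaining nodes as $H=H_1\cup H_2$ with $|H_1|=N$. For large $n$, we have $|H|\ge2n/3$ and $|H_2|\ge1.8N$.

Using reciprocal links, join all of $U$ to all of $H$, and all of $R$ to all of $H_1$. Join $v_j$ to all of $R_t$ when $X_{tj}=1$. This is an encoding with minimum degree at least $N\ge m$.

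Write $x_u=\pi_u/d_u\in[\alpha/n^2,16/n^2]$ and $x(J)=\sum_{u\in J}x_u$. Then $x(U)\le1/|H|\le1.5/n$ and $x(R)\le\alpha/(4n)$. Each node of $H_2$ has neighborhood $U$, so
$$x(H_2)=\frac{|H_2|}N\left(\frac\alpha n+\beta x(U)\right)\ge\frac{1.8\alpha}n+x(U)-\alpha x(U)\ge x(U)+x(R).$$
Put $\pi_0=\alpha/n+\beta x(H)$. Every node outside $U$ has all its neighbors in $U\cup R\cup H_1$, so its score is at most $\pi_0$. The targets satisfy
$$\frac{\alpha\beta rS_j}{n^2}\le\pi_{v_j}-\pi_0\le\frac{16\beta rS_j}{n^2}.\tag{14}$$

**The contradiction.** Let $g=\alpha\beta rT/(4n^2)$, which has order $\Psi\log n/n^2$. Suppose a private mechanism achieves margin $g$ with probability above $1/3$ on each of these graphs.

Draw $X$ as in Lemma 3. The number of columns with $S_j\ge T/2$ is binomial with mean at least $n^{1-\nu/2}/8$. By Chebyshev's inequality, it is at least $k$ with probability at least $5/6$ for large $n$. In that case, (14) gives $\pi_{(k)}\ge\pi_0+2g$.

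Hence, with probability at least $1/6$, every selected node has score at least $\pi_0+g$. Such a node is a target with $S_j\ge\alpha T/64$. Let $f$ indicate the selected targets. Then $\mathbb E\sum_jf_jS_j\ge\alpha kT/384$.

Apply (6), using $r\varepsilon+1\le2\ell$ and $(1-e^{-\eta})^{-1}\le1+1/\eta$:
$$\frac\alpha{384}\le\left(1+\frac1\eta\right)\left(\frac1T+\frac{2\ell}{k\eta}+\frac1{\sqrt n}\right)\le\frac{1+16C_1}{c_1\log n}+\frac{34}{C_1}+\frac{1+\sqrt k}{\sqrt n}.$$
The first and last terms tend to zero, while $34/C_1<\alpha/384$. This is a contradiction for large $n$. ∎

### A.9 Proofs of Corollaries 2 and 3

If all scores are estimated within $u$, the nodes with the $k$ largest estimates have margin $2u$. Indeed, at least $k$ estimates are at least $\pi_{(k)}-u$, so every selected estimate is too. Corollary 2 now follows from (4) and $\Pr[\max_j|\zeta_j|>2\log n]\le1/n$.

If $\Psi=w$, then $w\le n/\log n\le m$, and Corollary 2 gives Corollary 3.

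Otherwise use Algorithm 2 of Anonymous (2026) with mass cap $\alpha/n+\beta/m$. It is $(\varepsilon,\delta)$-row-DP by Theorem 3 of that paper. On graphs with out-degrees at least $m$, it returns the top $k$ coordinates of $\pi$ plus independent Gumbel noise. By equations (9) and (32) there, the noise scale satisfies
$$b'\lesssim n^{-2}\min\{k,\sqrt{kL}\}/\varepsilon=\Psi/n^2.$$
Each noise coordinate exceeds $u$ in absolute value with probability at most $2e^{-u/b'}$. Taking $u=b'\log(2n^2)$ completes the proof. ∎

### A.10 Proof of Theorem 5

**Reproducing a mechanism.** Put $K=h+2z_0$ and $\varepsilon'=\log(1+\varepsilon/(6K))$. This budget has the claimed order. Let $M_0$ be $\varepsilon'$-edge-DP, and define
$$\tau_h(A)=\min\{t\in\mathbb Z_{\ge0}:s(A,h+t)\le t\}.$$
By (8), this index changes by at most one under a row replacement.

Draw $\hat\tau=\tau_h(A)+Z$. If $\hat\tau>2z_0$, return a fixed output. Otherwise round the entries of $B_K(A)$ to independent bits with those means, and run $M_0$ on the result. If $\max_ih_i\le h$, then $\tau_h(A)=0$ and $B_K(A)=A$. The output then has exactly the law of $M_0(A)$.

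For privacy, take $A\sim A'$ and fix $\hat\tau$ in the common support. Only the case $\hat\tau\le2z_0$ needs an argument. There, both $s(A,K)$ and $s(A',K)$ are at most $2z_0\le K$. Lemma 1 gives
$$\|B_K(A)-B_K(A')\|_1\le4K.$$
The probability of an output event is affine in each entry of the matrix being rounded. Its values at the two endpoints are within a factor $e^{\varepsilon'}$. Unless it is identically zero, its logarithm is therefore $(e^{\varepsilon'}-1)$-Lipschitz in each entry. The conditional privacy loss is at most $4K(e^{\varepsilon'}-1)=2\varepsilon/3$. Integrating over $\hat\tau$ as in Appendix A.3 proves $(\varepsilon,\delta)$-row-DP.

**Optimality.** Put $r=\lfloor L/(8\varepsilon)\rfloor$ and $d=\min\{h,\lfloor n/2\rfloor\}$. If $d\ge r$, let $A$ consist of all links from $r$ nodes to $d$ other nodes. Otherwise let $A$ be a reciprocal complete bipartite graph with $r$ nodes on each side. In both cases $\max_ih_i\le h$. The graph has at most $2r$ nonzero rows, and its number of links $J$ is at least $r\max\{r,d\}$.

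Let $\varepsilon'$ be reproducible, and let $M_0$ release the number of links plus Laplace noise of scale $1/\varepsilon'$. Its output is at least $J$ with probability $1/2$ on $A$, and with probability $e^{-\varepsilon'J}/2$ on the empty graph. Applying (7) to a row-private reproduction gives
$$\frac12\le\frac12e^{2r\varepsilon-\varepsilon'J}+n^{-1/2}.$$
For large $n$, this implies $\varepsilon'J\le2r\varepsilon+1\le3r\varepsilon$. Therefore
$$\varepsilon'\le\frac{3\varepsilon}{\max\{r,d\}}\lesssim\frac\varepsilon{h+L/\varepsilon}.\qquad∎$$
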